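# Ill-posedness sets of parametric vector quasivariational inequalities of the Minty type with weakly continuous operators

Claude

*Autonomous unpublished manuscript*

## Abstract

Hung's well-posedness theorems for weak, middle and strong Minty problems assume that the pairing of operators with vectors is continuous. We determine what remains of them when the operator is continuous and compact-valued only for the weak operator topology. We work in separable Banach spaces, with everywhere solvable families on compact sets that have a closed constraint map and a continuous, closed-valued test map.

Ordering cones fall into three types. For the first type, well-posedness in the generalized sense holds at every parameter. For the other two, the possible sets of ill-posed parameters in $[0,1]$ are exactly the $F_\sigma$ sets for the strong problem and exactly the $\boldsymbol\Sigma^1_2$ sets for the middle problem. For the weak problem they are the analytic sets for the second type and the $\boldsymbol\Sigma^1_2$ sets for the third. For the Lorentz cone of an infinite-dimensional separable Hilbert space, every $\boldsymbol\Sigma^1_2$ set is produced by a constant convex-valued operator on $\mathbb R^4$.

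**MSC:** 49K40; 49J40; 90C31; 03E15

**Keywords:** vector quasivariational inequality of the Minty type; well-posedness in the generalized sense; weak operator topology; ordering cone; projective set

## 1 Introduction and preliminaries

Vector variational inequalities originate with Giannessi [1]. Their well-posedness was studied by Fang and Huang [2], and that of Minty quasivariational inequalities by Lalitha and Bhatia [3]. Hung [4] treated set-valued Minty problems with weak, middle and strong quantifiers (see also [5]). His Theorems 2.6 and 2.9 derive well-posedness in the generalized sense from compactness, and his Theorem 2.21 characterizes it by the Kuratowski measure. The examples in [4] test the hypotheses on the constraints, but none tests those on the operator or the pairing.

For equilibrium problems, semicontinuity assumptions have been relaxed in [6, 7], which give sufficient conditions. Weak closedness of the complement of $-\operatorname{int}C$, where $C$ is the ordering cone, is a familiar hypothesis in existence theory [8]. We show that its sequential form is necessary and sufficient for passing to the weak operator topology in the theorems above. When it fails, we find all possible sets of ill-posed parameters. We know of no earlier classification of this kind.

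Our main tool is a theorem of Hurewicz. Two related ideas are known in other settings. Kaufman [9] showed that attainment of suprema in Banach spaces can produce non-Borel sets. Prikry and Sudderth [10] showed that measurability of inf-sup values of Borel functions depends on the axioms of set theory. Here both phenomena occur with a constant operator and semialgebraic convex constraints.

Let $X$ and $Y\ne\{0\}$ be separable real Banach spaces. Let $C\subset Y$ be a closed convex pointed cone with nonempty interior, and put
$$W=Y\setminus(-\operatorname{int}C).$$
Let $A\subset X$ be closed and let $\Gamma,\Lambda$ be metric spaces. We write $p=(\gamma,\lambda)\in P=\Gamma\times\Lambda$. The data are maps $K_1,K_2:A\times\Gamma\to2^A$ and $T:A\times\Gamma\to2^{L(X,Y)}$, and a continuous map $\eta:A\times A\times\Lambda\to X$. The outer map $Q$ of [4] is absorbed into $T$.

For $\varepsilon\in C$ and $\alpha\in\{\mathrm w,\mathrm m,\mathrm s\}$, let $\Omega_\alpha(p,\varepsilon)$ consist of the points $x\in K_1(x,\gamma)$ that satisfy the corresponding condition:

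- (w) for every $y\in K_2(x,\gamma)$ there is $z\in T(y,\gamma)$ with $z\eta(y,x,\lambda)+\varepsilon\in W$;
- (m) there is $z$ such that, for every $y\in K_2(x,\gamma)$, we have $z\in T(y,\gamma)$ and $z\eta(y,x,\lambda)+\varepsilon\in W$;
- (s) $z\eta(y,x,\lambda)+\varepsilon\in W$ for every $y\in K_2(x,\gamma)$ and every $z\in T(y,\gamma)$.

The solution set is $\Psi_\alpha(p)=\Omega_\alpha(p,0)$. In the middle problem of [4], $z$ is chosen before $y$ although its range depends on $y$. Condition (m) is the literal reading. Our examples for (m) have constant $T$, so they involve no ambiguity.

Fix $e\in\operatorname{int}C$. The set $C_e^*=\{f\in Y^*: f\ge0\text{ on }C,\ f(e)=1\}$ is weak\* compact and metrizable. We use the standard scalarization [11]
$$\varphi(v)=\max_{f\in C_e^*}f(v).$$
It is sublinear, Lipschitz and weakly lower semicontinuous, and
$$W=\{\varphi\ge0\},\qquad W+C\subset W,\qquad \varphi(v+te)=\varphi(v)+t,\qquad \varphi(-v)\ge-\varphi(v).\tag{1.1}$$

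From now on $L(X,Y)$ carries the **weak operator topology**, generated by the functionals $z\mapsto f(zx)$ with $x\in X$ and $f\in Y^*$. A compact set $D\subset L(X,Y)$ is norm bounded, by uniform boundedness. It is metrizable, because countably many of these functionals separate points. The evaluation $D\times X\to Y$ is continuous into the weak topology.

An upper semicontinuous (usc) compact-valued map has a closed graph and takes compact sets to compact sets. We abbreviate lower semicontinuous to lsc. A set is $\boldsymbol\Sigma^1_2$ if it is a projection of a coanalytic set.

**Lemma 1.1** (Hurewicz; [12, Theorem 21.18]) *Let $M$ be an analytic subset of a Polish space that is not $F_\sigma$. Then the space contains a Cantor set $D_0$ such that $D_0\setminus M$ is countable and dense in $D_0$, and $D_0\cap M$ is homeomorphic to $\mathbb N^{\mathbb N}$.*

Section 2 states the classification, proves the upper bounds, and then constructs families that attain them.

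## 2 Main results

**Definition 2.1** ([4]) A sequence $\{x_n\}$ is *approximating at $p$* if $x_n\in\Omega_\alpha(p_n,\varepsilon_n)$ for some $p_n\to p$ and $\varepsilon_n\in\operatorname{int}C$ with $\varepsilon_n\to0$. The family is *well-posed in the generalized sense at $p$* if $\Psi_\alpha(p)\neq\emptyset$ and every such sequence has a subsequence converging to a point of $\Psi_\alpha(p)$.

We call the set $I_\alpha$ of parameters where this fails the *ill-posedness set*. Every sequence in $\Psi_\alpha(p)$ is approximating, so $p\in I_\alpha$ whenever $\Psi_\alpha(p)$ is not compact.

**Definition 2.2** A family is *admissible* if:

- (H1) $K_1$ has a closed graph, and $K_2$ is lsc with nonempty values;
- (H2) $T$ is usc with nonempty compact values, and is also lsc if $\alpha=\mathrm s$;
- (H3) $A$ and $P$ are compact, $K_2$ has a closed graph, and $\Psi_\alpha(p)\ne\emptyset$ for all $p$.

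**Definition 2.3** The cone $C$ is of

- *type I* if $W\cap D$ is weakly compact for every weakly compact $D\subset Y$, or equivalently if $W$ is weakly sequentially closed;
- *type II* if it is not of type I, but every such $W\cap D$ is weakly $\sigma$-compact;
- *type III* otherwise.

Recall that $C$ is normal when $\|v\|_e=\max\{\varphi(v),\varphi(-v)\}$ is an equivalent norm on $Y$.

**Proposition 2.4**

(i) *If $Y$ has the Schur property, then $C$ is of type I. The converse holds if $C$ is normal.*

(ii) *If $C$ is normal and $Y$ has an infinite-dimensional reflexive subspace, then $C$ is of type III. This applies to the Lorentz cone $\{(t,v):t\ge\|v\|\}$ in $\mathbb R\times\ell^2$.*

(iii) *In the space of continuous functions on a compact metric space $M$, the positive cone is of type I, II or III according as $M$ is finite, countably infinite or uncountable.*

*Proof* (i) The first assertion holds because $W$ is norm closed. If $C$ is normal and $Y$ is not Schur, there is a weakly null sequence with $\|v_k\|_e=1$. After changing signs, $\varphi(v_k)=1$. Then $v_k-e\in W$ converges weakly to $-e\notin W$.

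(ii) Let $D$ be the closed $\|\cdot\|_e$-unit ball of the reflexive subspace, with the weak topology. The sphere and the open ball are both dense in $D$, and the open ball is $\sigma$-compact. By Baire's theorem the sphere is not $\sigma$-compact. The sphere is $D_1\cup(-D_1)$, where $D_1=\{v\in D:\varphi(v)\ge1\}$. Hence $D_1-e=W\cap(D-e)$ is not $\sigma$-compact.

(iii) The cone is normal, and the finite case follows from (i). If $M$ is countably infinite, the space contains $c_0$ and is not Schur, while $W=\bigcup_{t\in M}\{v:v(t)\ge0\}$ is weakly $F_\sigma$. If $M$ is uncountable, the space contains a copy of $\ell^2$ by the theorems of Milutin and Banach–Mazur [13]. □

Our main result is the following classification.

**Theorem 2.5** *Fix $Y$, $C$ and $\alpha$. A set $B\subset[0,1]$ is the ill-posedness set of an admissible family with $P=[0,1]$, on some separable Banach space $X$, if and only if it is of the kind listed below.*

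| Type of $C$ | $\alpha=\mathrm s$, with $K_2$ independent of $x$ | $\alpha=\mathrm s$ | $\alpha=\mathrm w$ | $\alpha=\mathrm m$ |
|---|---|---|---|---|
| I | empty | empty | empty | empty |
| II | meagre $F_\sigma$ | $F_\sigma$ | analytic | $\boldsymbol\Sigma^1_2$ |
| III | meagre $F_\sigma$ | $F_\sigma$ | $\boldsymbol\Sigma^1_2$ | $\boldsymbol\Sigma^1_2$ |

The proof is completed after Theorem 2.14. The first row follows by adapting the limit argument of [4]. Let $\zeta$ be the Kuratowski measure of noncompactness, and put
$$\Sigma^p_\alpha(\delta,\varepsilon)=\bigcup_{d(p',p)\le\delta}\Omega_\alpha(p',\varepsilon).$$

**Theorem 2.6** *Let $C$ be of type I. Assume* (H1), (H2) *and $\Psi_\alpha(p)\neq\emptyset$. Then $p\notin I_\alpha$ if and only if*
$$\zeta\big(\Sigma^p_\alpha(\delta,\varepsilon)\big)\to0\quad\text{as }\delta\downarrow0,\ \varepsilon\to0,\ \varepsilon\in\operatorname{int}C.\tag{2.1}$$
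*In particular, $p\notin I_\alpha$ if $A$ is compact.*

*Proof* We first show that the limit $x$ of a convergent approximating sequence $\{x_n\}$ is a solution. By (H1), $x\in K_1(x,\gamma)$, and each $y\in K_2(x,\gamma)$ is a limit of points $y_n\in K_2(x_n,\gamma_n)$. The sets $T(y_n,\gamma_n)$ and $T(y,\gamma)$ lie in one compact metrizable set. If
$$z_n\in T(y_n,\gamma_n),\qquad z_n\eta(y_n,x_n,\lambda_n)+\varepsilon_n\in W,\qquad z_n\to z,$$
then $z\in T(y,\gamma)$, and $z\eta(y,x,\lambda)\in W$ because $C$ is of type I.

For $\alpha=\mathrm w$, take $z_n$ from (w) and pass to a convergent subsequence. For $\alpha=\mathrm m$, the $z_n$ do not depend on $y$, so a subsequence extracted for one $y$ serves for all. For $\alpha=\mathrm s$, lower semicontinuity gives $z_n\to z$ for any prescribed $z\in T(y,\gamma)$. Thus $x\in\Psi_\alpha(p)$.

Assume (2.1). For each $\delta>0$, an approximating sequence eventually lies in $\Sigma^p_\alpha(\delta,\delta e)$. It is therefore totally bounded, and a subsequence converges, necessarily to a solution.

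Conversely, let $p\notin I_\alpha$ and $r>0$. Then $\Psi_\alpha(p)$ is compact. Its $r$-neighbourhood contains $\Sigma^p_\alpha(\delta,\varepsilon)$ for all small $(\delta,\varepsilon)$, since otherwise some approximating sequence would stay outside it. Hence $\zeta(\Sigma^p_\alpha(\delta,\varepsilon))\le2r$ for small $(\delta,\varepsilon)$. □

The next theorem gives the remaining upper bounds.

**Theorem 2.7** *For admissible families:*

(i) *$I_{\mathrm s}$ is $F_\sigma$, and it is meagre if $K_2$ does not depend on $x$;*

(ii) *$I_{\mathrm w}$ and $I_{\mathrm m}$ are $\boldsymbol\Sigma^1_2$;*

(iii) *$I_{\mathrm w}$ is analytic if $C$ is of type II.*

*Proof* Let $\mathcal L$ be the set of pairs $(x,p)$ such that $x$ is the limit of an approximating sequence at $p$. A diagonal argument shows that $\mathcal L$ is closed, hence compact. Its points satisfy $x\in K_1(x,\gamma)$. Let $N_\alpha$ be the set of $(x,p)$ that violate condition $(\alpha)$ with $\varepsilon=0$. By (H3), $I_\alpha$ is the projection of $\mathcal L\cap N_\alpha$ to $P$.

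Put $D=T(A\times\Gamma)$, and consider the compact metrizable space $A\times P\times A\times D$ with points $(x,p,y,z)$. In it the sets
$$U=\{y\in K_2(x,\gamma)\},\qquad \Theta=\{z\in T(y,\gamma)\}$$
are compact. The map $\Phi=z\eta(y,x,\lambda)$ is continuous into the weak topology. Thus $\varphi\circ\Phi$ is lsc, and $V=\{\varphi\circ\Phi<0\}$ is $\sigma$-compact.

The set $N_{\mathrm s}$ is a projection of $U\cap\Theta\cap V$. Hence $I_{\mathrm s}$ is $\sigma$-compact.

The triples $(x,p,z)$ for which $z$ fails condition (m) form a projection of $U\cap(V\cup\Theta^c)$, which is $\sigma$-compact. The remaining triples form a $G_\delta$ set whose projection is the complement of $N_{\mathrm m}$. So $N_{\mathrm m}$ is coanalytic and $I_{\mathrm m}$ is $\boldsymbol\Sigma^1_2$.

Let $O$ be the projection of $\Theta\setminus V$ to the coordinates $(x,p,y)$. It is analytic, and $I_{\mathrm w}$ is the projection of the coanalytic set
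$$\{(x,p,y):(x,p)\in\mathcal L,\ y\in K_2(x,\gamma)\}\setminus O.\tag{2.2}$$
The range of $\Phi$ is weakly compact. If $C$ is of type II, then $\Theta\setminus V=\Theta\cap\Phi^{-1}(W)$ is therefore $\sigma$-compact. So is $O$, the set (2.2) is $G_\delta$, and $I_{\mathrm w}$ is analytic.

Finally, let $\alpha=\mathrm s$ and $K_2=K_2(\gamma)$. Put
$$g(x,p)=\min\{\varphi(z\eta(y,x,\lambda)):y\in K_2(\gamma),\ z\in T(y,\gamma)\}.$$
Each $g(x,\cdot)$ is lsc, since its sublevel sets are projections of compact sets. It is thus continuous outside a meagre set. The functions $g(\cdot,p)$ are uniformly equicontinuous, because $D$ is bounded and $\eta$ is uniformly continuous. Using a countable dense subset of $A$, we obtain a residual set of parameters $p$ such that $g$ is jointly continuous at every point of $A\times\{p\}$. An approximating sequence satisfies $g(x_n,p_n)\ge-\varphi(\varepsilon_n)$. At such $p$ its cluster points are therefore solutions. □

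We turn to the constructions. In all of them $\Gamma=[0,1]$, $\Lambda$ is a point, $\eta(y,x)=y-x$, and $T$ is both usc and lsc. The set $A$ is compact, so **(2.1) holds at every parameter**, including the ill-posed ones.

**Lemma 2.8** *If $C$ is not of type I, there is a bounded weakly continuous path $u:[0,\infty)\to Y$ with $u(0)=-e$ and $\varphi(u(t))=0$ for all $t>0$.*

*Proof* Take $v_k\in W$ converging weakly to $v\notin W$. The vectors $b_k=2(v_k-v)/|\varphi(v)|$ are weakly null, and $\varphi(b_k)\ge2$ by sublinearity. Choose $f_k\in C_e^*$ with $f_k(b_k)\ge2$. We may assume that $f_k\to f$ weak\* and that $|f(b_k)|<1$ for all $k$.

For fixed $k$, we have $f_k(b_l)\to0$ and $f_l(b_k)\to f(b_k)$ as $l\to\infty$. A further subsequence therefore satisfies
$$|f_k(b_{k+1})|\le1,\qquad |f_{k+1}(b_k)|\le1.$$
Hence $\varphi\ge1$ on the segments $[b_k,b_k+b_{k+1}]$ and $[b_k+b_{k+1},b_{k+1}]$.

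Let $b(t)$ traverse these two segments as $t$ decreases from $1/k$ to $1/(k+1)$, and put $b(t)=b_1$ for $t\ge1$. Then $b(t)\to0$ weakly as $t\downarrow0$. Set $u(t)=b(t)/\varphi(b(t))-e$ for $t>0$, and $u(0)=-e$. □

**Theorem 2.9** *Suppose that $C$ is not of type I and $B\subset[0,1]$ is $F_\sigma$. There is an admissible family with $X=\mathbb R$, single-valued $T$ and $I_{\mathrm s}=B$. If $B$ is meagre, one can take $A=K_1=K_2=[0,1]$.*

*Proof* For $B=\emptyset$ take $T=\{0\}$. Otherwise write $B=\bigcup_{j\ge1}B_j$ with each $B_j$ nonempty and closed. Let $\theta_j:\mathbb R\to[0,2^{-j}]$ be continuous and positive exactly on $(\frac1{j+1},\frac1j)$. Let $t_j$ be the midpoint of this interval. Both series below converge uniformly in norm, so they define weakly continuous maps. At each point at most one term is nonzero.

If $B$ is meagre, take $A=K_1=K_2=[0,1]$ and
$$T(y,\gamma)=\Big\{\sum_j\theta_j(y)\,u\big(d(\gamma,B_j)\big)\Big\}.$$
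On $T(y,\gamma)$ we have $\varphi\le0$. The inequality is strict exactly when $\theta_j(y)>0$ and $\gamma\in B_j$ for some $j$. By (1.1), all tests with $y\le x$ are satisfied.

If $\gamma\notin B$, it follows that $\Psi_{\mathrm s}(\gamma)=A$, so $\gamma\notin I_{\mathrm s}$. If $j$ is the first index with $\gamma\in B_j$, then $\Psi_{\mathrm s}(\gamma)=[\frac1j,1]$. The set $B_1\cup\dots\cup B_j$ is nowhere dense, so there are $\gamma_n\to\gamma$ outside it. The point $\frac1{j+1}$ is a solution at every $\gamma_n$ but not at $\gamma$. Thus $\gamma\in I_{\mathrm s}$.

For general $B$, take $A=[0,2]$, $K_1=[0,1]$, $K_2(x)=\{\min(x+1,2)\}$ and
$$T(y,\gamma)=\Big\{\sum_j\theta_j(y-1)\,u\big(|y-1-t_j|+d(\gamma,B_j)\big)\Big\}.$$
Then $\Psi_{\mathrm s}(\gamma)=[0,1]\setminus\{t_j:\gamma\in B_j\}$. This set equals $K_1$ if $\gamma\notin B$, and it is nonempty and not closed if $\gamma\in B$. □

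**Remark 2.10** The meagreness in Theorem 2.7(i) is special to the Minty form. Consider the Stampacchia problem of finding $x\in[0,1]$ with $(y-x)\,u(|x-\frac12|)\in W$ for all $y\in[0,1]$. Its solution set is $[0,1]\setminus\{\frac12\}$, so as a constant family it is ill-posed everywhere. The parallel between the two forms noted in [4] thus does not extend to the weak topology.

For the weak and middle problems we represent $B$ in the square $S=[0,1]^2$. Let $\Delta$ be the middle-thirds Cantor set. If $B$ is analytic (respectively $\boldsymbol\Sigma^1_2$), it is the projection to the second coordinate of a $G_\delta$ (respectively coanalytic) set $H_0\subset\Delta\times[0,1]$; see [12]. Put
$$H=\bigcup_{j\ge0}\big\{(1-3^{-j}+3^{-j-1}t,\ \gamma):(t,\gamma)\in H_0\big\},\qquad G=S\setminus H.$$
The copies of $H_0$ lie in disjoint closed strips, which accumulate only at $\{1\}\times[0,1]$. Hence $G$ is $\sigma$-compact (respectively analytic). The sections $H_\gamma=\{t:(t,\gamma)\in H\}$ satisfy
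$$H_\gamma\subset\Delta,\qquad H_\gamma=\emptyset\ \text{ for }\gamma\notin B,\qquad \sup H_\gamma=1\ \text{ for }\gamma\in B.\tag{2.3}$$
In particular, $G$ is dense in every horizontal segment of $S$. We shall use the following assumption.

(∗) *Either $C$ is not of type I and $B$ is analytic, or $C$ is of type III and $B$ is $\boldsymbol\Sigma^1_2$.*

**Lemma 2.11** *Under* (∗) *there is a compact set $R\subset S\times(Y,\mathrm{weak})$ such that $\varphi(v)\le0$ for all $(q,v)\in R$, and*
$$G=\{q:\ (q,v)\in R\text{ for some }v\text{ with }\varphi(v)=0\}.$$

*Proof* In the first case write $G=\bigcup_kG_k$ with $G_k$ compact. The set $(S\times\{0\})\cup\bigcup_k(G_k\times\{1/k\})$ is compact. Let $R$ be its image under $(q,t)\mapsto(q,u(t))$.

In the second case choose a weakly compact $D$ such that $W\cap D$ is not $\sigma$-compact. The set $W\cap D=\bigcap_k\{v\in D:\varphi(v)>-1/k\}$ is $G_\delta$ in the compact metrizable space $D$. Let $D_0$ be the Cantor set given by Lemma 1.1 for $M=W\cap D$. Since $\varphi<0$ on a dense subset of $D_0$, lower semicontinuity gives $\varphi\le0$ on $D_0$. Thus $\varphi$ vanishes there exactly on $D_0\cap W$.

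As $D_0\cap W$ is homeomorphic to $\mathbb N^{\mathbb N}$, there is a continuous surjection $h:D_0\cap W\to G$. Let $R$ be the closure of $\{(h(v),v):v\in D_0\cap W\}$ in $S\times D_0$. If $(q,v)\in R$ and $\varphi(v)=0$, continuity of $h$ at $v$ gives $q=h(v)\in G$. □

Next we use the usual lifting to a paraboloid. For $q,r\in S$ and $x=(x_0,x',x_3)\in\mathbb R\times\mathbb R^2\times\mathbb R$, put
$$\nu(r)=(1,r,|r|^2),\qquad a_q(x)=|q|^2x_0-2q\cdot x'+x_3,$$
so that $a_q(\nu(r))=|q-r|^2$. Define the compact convex sets
$$K=\operatorname{conv}\big(\{0\}\cup\nu(S)\big),\qquad K(\gamma)=\operatorname{conv}\big(\{0\}\cup\nu([0,1]\times\{\gamma\})\big).$$
The map $\gamma\mapsto K(\gamma)$ is Hausdorff continuous. Writing $x\in K$ as a convex combination, we see that $x_0>0$ unless $x=0$, and that
$$a_q(x)\ge0,\quad\text{with equality exactly when }x\in[0,\nu(q)].\tag{2.4}$$
If equality holds and $0\ne x\in K(\gamma)$, then $q\in[0,1]\times\{\gamma\}$.

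**Lemma 2.12** *Given $R$ as in Lemma 2.11, there is a compact convex set $Z\subset L(\mathbb R^4,Y)$ such that:*

(a) *for each $q\in G$ there is $z_q\in Z$ with $\varphi(z_qd)\ge a_q(d)$ for all $d\in\mathbb R^4$;*

(b) *for each $z\in Z$ and $x\in K$ there is $(q,v)\in R$ with $\varphi(-zx)\le-a_q(x)+x_0\varphi(v)$.*

*Proof* For $(q,v)\in R$ define $z_{q,v}x=a_q(x)e-x_0v$. These operators form a weakly compact subset of $L(\mathbb R^4,Y)=Y^4$. By Krein's theorem their closed convex hull $Z$ is weakly compact.

For (a), take $z_q=z_{q,v}$ with $\varphi(v)=0$. By (1.1), $\varphi(tv)\ge0$ for all real $t$, which gives the inequality.

For (b), choose $f\in C_e^*$ with $\varphi(-zx)=f(-zx)$. The continuous linear functional $z'\mapsto f(-z'x)$ attains its maximum over $Z$ at some $z_{q,v}$. Hence $\varphi(-zx)\le-a_q(x)+x_0f(v)\le-a_q(x)+x_0\varphi(v)$. □

In the next theorem $T$ is constant, and so is continuous for every topology. If $L(X,Y)$ is given its norm topology, the family satisfies the numbered hypotheses of [4, Theorems 2.6, 2.9 and 2.21], except that the value of $T$ is only weakly compact.

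**Theorem 2.13** *Assume* (∗). *The family*
$$X=\mathbb R^4,\qquad A=K,\qquad K_1(x,\gamma)=K_2(x,\gamma)=K(\gamma),\qquad T\equiv Z$$
*is admissible for $\alpha=\mathrm w$ and $\alpha=\mathrm m$, and $I_{\mathrm w}=I_{\mathrm m}=B$.*

*Proof* Put
$$E(\gamma)=\bigcup_{t\in[0,1]}[0,\nu(t,\gamma)],\qquad E_G(\gamma)=\bigcup_{t\in[0,1]\setminus H_\gamma}[0,\nu(t,\gamma)].$$
We claim that $\Psi_{\mathrm w}(\gamma)=\Psi_{\mathrm m}(\gamma)=E_G(\gamma)$. This set contains $0$, so the claim also gives admissibility.

Let $x\in[0,\nu(q)]$ with $q=(t,\gamma)\in G$. By (a) and (2.4),
$$\varphi(z_q(y-x))\ge a_q(y)\ge0\quad\text{for all }y\in K(\gamma).$$
Thus $x\in\Psi_{\mathrm m}(\gamma)\subset\Psi_{\mathrm w}(\gamma)$.

Conversely, let $0\ne x\in\Psi_{\mathrm w}(\gamma)$. The test $y=0$ gives $z\in Z$ with $\varphi(-zx)\ge0$. Both terms on the right of (b) are nonpositive, so both vanish. Hence $q\in G$ and $x\in[0,\nu(q)]$, which proves the claim.

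Now let $\{x_n\}$ be approximating at $\gamma$. The test $y=0$ gives $z_n\in Z$ with $\varphi(-z_nx_n)\ge-\varphi(\varepsilon_n)$. By (b) there are $q_n\in S$ with
$$a_{q_n}(x_n)\le\varphi(\varepsilon_n)\to0.\tag{2.5}$$
Every cluster point $x$ lies in $K(\gamma)$ and satisfies $a_q(x)=0$ for some $q\in S$. So $x\in E(\gamma)$.

If $\gamma\notin B$, then $E_G(\gamma)=E(\gamma)$, and $\gamma$ is a well-posed parameter. If $\gamma\in B$, then by (2.3) the solution set is a dense proper subset of $E(\gamma)$, so it is not closed. □

For cones of type II the weak problem can go no further, by Theorem 2.7(iii). The middle problem can, because one operator must pass infinitely many tests.

**Theorem 2.14** *Suppose that $C$ is not of type I and $B\subset[0,1]$ is $\boldsymbol\Sigma^1_2$. There is an admissible family on $X=\mathbb R^4\times\ell^2$, with $T$ constant and convex-valued, such that $I_{\mathrm m}=B$.*

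*Proof* Let $J_+=\{1/k:k\ge1\}$ and $J=J_+\cup\{0\}$. Since $G$ is analytic, there is a continuous surjection $h:J_+^{\mathbb N}\to G$. Let $R'$ be the closure of $\{(h(\sigma),\sigma)\}$ in the compact space $S\times J^{\mathbb N}$. If $(q,\sigma)\in R'$ and $\sigma\in J_+^{\mathbb N}$, then $q=h(\sigma)$.

For $(q,\sigma)\in R'$ define
$$z_{q,\sigma}(x,\beta)=a_q(x)e+\sum_{j\ge1}2^{-j}\beta_j\,u(\sigma_j),\qquad (x,\beta)\in\mathbb R^4\times\ell^2 .$$
These operators form a compact set. Their closed convex hull $Z'$ is also compact. Indeed, it lies in a continuous affine image of $\operatorname{conv}\{a_q:q\in S\}\times D^{\mathbb N}$, where $D$ is the weakly compact closed convex hull of $u([0,1])$.

Let $\beta^j$ be $1/j$ times the $j$th unit vector of $\ell^2$. Put $M=\{0,\beta^1,\beta^2,\dots\}$ and $c_j=2^{-j}/j$, and take
$$A=K\times M,\qquad K_1=K(\gamma)\times\{0\},\qquad K_2=K(\gamma)\times M,\qquad T\equiv Z'.$$
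We claim that $\Psi_{\mathrm m}(\gamma)=E_G(\gamma)\times\{0\}$.

Let $x\in[0,\nu(q)]$ with $q=(t,\gamma)=h(\sigma)$ and $\sigma\in J_+^{\mathbb N}$. Then $\varphi(z_{q,\sigma}(y-x,\beta))=a_q(y)\ge0$ for all $(y,\beta)\in K_2$. So $(x,0)$ is a solution.

Conversely, let $(x,0)$ be a solution with operator $z$, and put $d_j=(-x,\beta^j)$. The test $(0,\beta^j)$ gives $f_j\in C_e^*$ with $f_j(zd_j)\ge0$. The affine function
$$z'\mapsto\sum_j2^{-j}f_j(z'd_j)$$
is continuous on the bounded set $Z'$ and nonnegative at $z$. It is therefore nonnegative at some $z_{q,\sigma}$ with $(q,\sigma)\in R'$. On the other hand,
$$f_j(z_{q,\sigma}d_j)\le-a_q(x)+c_j\varphi(u(\sigma_j))\le0\quad\text{for all }j.$$
Hence $a_q(x)=0$ and $\varphi(u(\sigma_j))=0$ for all $j$. Thus $\sigma\in J_+^{\mathbb N}$, $q\in G$ and $x\in E_G(\gamma)$. This proves the claim.

As in Lemma 2.12(b), we have $\varphi(z(-x,0))\le\max_{q\in S}(-a_q(x))$ for all $z\in Z'$. The test $(0,0)$ therefore gives (2.5) for every approximating sequence $\{(x_n,0)\}$. The proof now ends as that of Theorem 2.13. □

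Here $X$ is infinite-dimensional and $K_2$ is not convex. We do not know whether these features are needed for cones of type II.

*Proof of Theorem 2.5* Necessity follows from Theorems 2.6 and 2.7. For cones of types II and III, sufficiency follows from Theorems 2.9, 2.13 and 2.14. For type I, take $T=\{0\}$ and $A=K_1=K_2=[0,1]$. □

One might hope to replace (2.1) by another test on the approximate solution sets with $\varepsilon\in\operatorname{int}C$, or to recover well-posedness from uniqueness. For the weak problem, the following example rules out both.

**Example 2.15** Assume (∗). Let $X=\mathbb R$, $A=K_1=K_2=[0,1]$ and
$$T(y,\gamma)=\{-z\nu(y,\gamma):z\in Z\}\subset Y=L(\mathbb R,Y).$$
Since $Z$ is compact and convex, $T$ is weakly usc and lsc with weakly compact convex values. It is also Lipschitz in the Hausdorff distance.

By Lemma 2.12(b), $\varphi\le0$ on $T(r)$, and equality can occur only if $r\in G$. By Lemma 2.12(a), $\varphi(-z_q\nu(r))\ge-|q-r|^2$ for every $q$ in the dense set $G$. Hence $\sup_{T(r)}\varphi=0$ for all $r\in S$, and the supremum is attained exactly when $r\in G$.

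Tests with $y\le x$ always hold, by (1.1). For each $\varepsilon\in\operatorname{int}C$ there is $\delta>0$ with $\varepsilon-\delta e\in C$. Together with (2.3), this gives
$$\Omega_{\mathrm w}(\gamma,\varepsilon)=[0,1]\ \text{ for all }\gamma\text{ and all }\varepsilon\in\operatorname{int}C,\qquad
\Psi_{\mathrm w}(\gamma)=\begin{cases}\{1\},&\gamma\in B,\\ [0,1],&\gamma\notin B.\end{cases}$$
Thus $I_{\mathrm w}=B$, although the approximate solution sets do not depend on $B$. Moreover, the solution is unique at every ill-posed parameter.

**Corollary 2.16** *Let $C$ be the Lorentz cone in $\mathbb R\times\ell^2$ or the positive cone of $C[0,1]$, and let $\alpha\in\{\mathrm w,\mathrm m\}$. If ZFC is consistent, the statement that $I_\alpha$ is Lebesgue measurable for every admissible family with $P=[0,1]$ is independent of ZFC. This remains true if only families with $X=\mathbb R^4$ and constant convex-valued $T$ are allowed.*

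*Proof* By Proposition 2.4 and Theorems 2.7 and 2.13, either statement is equivalent to the measurability of all $\boldsymbol\Sigma^1_2$ subsets of $[0,1]$. This fails under Gödel's axiom $V=L$ [14, Chapter 25]. It holds under Martin's axiom with $2^{\aleph_0}>\aleph_1$ [15]. □

The last example shows that the upper bounds for the weak and middle problems need the separability of $Y$.

**Example 2.17** Let $Y=\mathbb R\times\ell^2(S)$ with the Lorentz cone and $e=(1,0)$, so that $\varphi(t,v)=t+\|v\|$. Let $\delta_q$, $q\in S$, be the unit vectors. For an arbitrary $B\subset[0,1]$, put $H=\Delta\times B$, $G=S\setminus H$ and
$$R=(S\times\{-e\})\cup\{(q,(-1,\delta_q)):q\in G\}.$$
Every weak neighbourhood of $0$ contains all but finitely many $\delta_q$, so $R$ is compact. It has the properties stated in Lemma 2.11. The proofs of Lemma 2.12 and Theorem 2.13 use only these properties and (2.3). Hence $I_{\mathrm w}=I_{\mathrm m}=B$, and every subset of $[0,1]$ occurs.
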